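\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{\Large Exact Complexity of Every Prescribed Order of Operator Calls for Saddle Point Problems with Strongly Convex Dual Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} This paper determines how accurately a bilinear saddle point problem with several strongly convex dual blocks can be solved when the products with each coupling operator are counted separately. For deterministic methods in unrestricted dimension and every order of calls prescribed in advance, the minimax objective error is the value of an explicit convex program. For two blocks with fixed smoothness constants $L_1\ge L_2$, we optimize over the order as the numbers of calls grow. With $k$ calls to each block and initial distance $R$, the error is asymptotic to $\pi^2L_1R^2/(32k^2)$, whatever $L_2$ is. The second block attains the error it would have alone exactly when the first is called at least $\lceil\pi/(2\beta)\rceil-1$ times as often, where $\tan^2\beta=L_2/L_1$. As $L_1/L_2\to\infty$, this is $\pi/2$ times the number of calls the first block would need alone. Even when the order is chosen adaptively, the two single-block optimal counts can be attained together asymptotically only if $L_1=L_2$.\\

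\noindent\textbf{Keywords:} saddle point problem, strongly convex component, exact oracle complexity, lower bound, gradient sliding, total variation image deblurring.\\

\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C47, 90C60

\section{Introduction}

\subsection{Saddle Point Problem with Strongly Convex Dual Blocks}
We study the problem
\begin{equation}\label{spp}
\min_x\max_{y}\Big\{L(x,y)=f(x)+\sum_{j=1}^m\big(\ip{A_jx}{y_j}-g_j(y_j)\big)\Big\},\qquad g_j=h_j+\frac{\mu_j}{2}\|\cdot\|^2,
\end{equation}
where $f,h_j$ are closed proper convex, $\mu_j>0$ and $\|A_j\|^2/\mu_j\le L_j$. The primal objective $P(x)=\max_yL(x,y)$ is assumed to have a minimizer $x^*$ with $\|x^*\|\le R$. After rescaling $y_j$ we may assume $\|A_j\|\le1$ and $\mu_j=1/L_j$, and we do so in all proofs. Image deblurring with smoothed total variation is an example with two blocks, the blur $K$ and the difference operator $D$. Their costs differ, so it is natural to count them separately.

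A \emph{call to block $j$} is one product $A_jx$ followed by one product $A_j^Ty$. A \emph{method} is deterministic and knows $\mu_j,L_j,R$. It may evaluate proximal mappings of $f$ and $h_j$ finitely often without charge, also between the two products of a call. Its query points, step sizes and output $\hat x$ are arbitrary functions of the earlier answers; there is no linear span assumption. All spaces are copies of $\ell^2$. The hard instances below occupy finitely many dimensions, and the upper bounds hold in every dimension.

The error of a method is the supremum of $P(\hat x)-P(x^*)$ over the class. We consider three infima of this error.
\begin{itemize}
\item $E(\sigma)$: the blocks are called in a prescribed order $\sigma=(j_1,\dots,j_N)$ containing every block.
\item $E(N_1,N_2)$: there are two blocks, block $j$ is called $N_j$ times, and the best prescribed order is used.
\item $E^{\rm ad}(N_1,N_2)$: the budgets are the same, but the order may depend on the answers.
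\end{itemize}
As a benchmark, the optimal error for block $j$ alone is asymptotic to (Remark~\ref{one})
\begin{equation}
\varepsilon_j=\frac{\pi^2L_jR^2}{32N_j^2}.
\end{equation}

\subsection{Recent Advances in Upper and Lower Bounds}
Chambolle and Pock \cite{CP} proved an $O(1/k^2)$ gap bound when one component is strongly convex. Xie and Shi \cite{XS} obtained this rate for a linearized method LDPD and an exact method EDPD, and applied both to deblurring. For Gaussian noise their bound has the primal term $(2L_1+3L_2)R^2/k^2$, where block 1 is the blur. Later accelerated methods for such models include \cite{Driggs,CSR}. Ouyang and Xu \cite{OX} gave lower bounds of order $1/k^2$ for bilinear problems with a strongly convex component.

Meanwhile, the accelerated gradient sliding of Lan and Ouyang \cite{LO} minimizes a sum of two smooth terms with $O(\sqrt{L_jR^2/\epsilon})$ gradients of term $j$, the order that each term needs alone. Kovalev and Borodich \cite{KB} give separate upper and lower bounds for the oracles of linearly convergent bilinear problems. These results hold up to constant factors. At that precision a sum and a maximum cannot be distinguished, so they do not reveal whether one oracle makes the other more expensive.

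On the other hand, exact constants are known when one gradient oracle is counted. Nemirovski \cite{Nem} treated linear equations, Kim and Fessler \cite{KF} and Drori \cite{Drori} smooth convex functions, and Jang, Das Gupta and Ryu \cite{JGR} composite functions. For quadratics on a ball, Carmon and Duchi \cite{CD} gave bounds that are tight up to constants. We know of no published exact result with two independent budgets.

\subsection{Motivation and Contribution}
Both methods of \cite{XS} call the blur and the difference operator once per iteration. We ask how far their bounds can be improved with the same calls, and what is lost when one operator is called less often. There are three results.

(1) For any number of blocks and any prescribed order, $E(\sigma)=\lambda(\sigma)R^2/2$, where $\lambda(\sigma)$ is the value of the convex program (\ref{width}) (Theorem~\ref{exact}).

(2) For fixed $L_1\ge L_2$ we find the leading term of $E(N_1,N_2)$ (Theorem~\ref{two}). If $N_1/N_2\to r$, it equals $\max\{\varepsilon_1,\varepsilon_2\}$ exactly when $r$ lies outside the open interval $(1,\lceil\pi/(2\beta)\rceil-1)$, where $\beta=\arctan\sqrt{L_2/L_1}$. If afterwards $L_1/L_2\to\infty$ with $\varepsilon_2/\varepsilon_1$ fixed, the leading term becomes
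\begin{equation}\label{limit}
\varepsilon_2\Big/\sin^2\min\Big\{\sqrt{\varepsilon_2/\varepsilon_1},\ \pi/2\Big\}.
\end{equation}

(3) An adaptive order does not remove the loss. For budgets with $\varepsilon_1\sim\varepsilon_2$, we have $E^{\rm ad}\sim\varepsilon_1$ if and only if $L_1=L_2$ (Corollary~\ref{nofree}).

Several tools are borrowed. The lifting in Section 2 is due to O'Connor and Vandenberghe \cite{OV}. Pairing a method with a hard instance through duality follows the performance estimation approach \cite{DT,DTa}. The rotation argument goes back to Nemirovski and Yudin \cite{NY}, and components built in response to the calls appear in Woodworth and Srebro \cite{WS}.

\subsection{Paper Layout}
Section 2 constructs a method for each order and bounds its gap. Section 3 proves the matching lower bound. Section 4 treats two blocks, with prescribed and then adaptive order. Section 5 returns to image deblurring, and Section 6 lists what remains open.

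\section{Staircase Primal Dual Method (SPD)}

\subsection{Staircases}
For $u\in\mathbb R$ and $\rho\in[0,1]^m$ let
\[
W(u,\rho)=\sum_{j=1}^m\frac{L_j(u-\rho_j)^2}{1-\rho_j^2},
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is jointly convex. A \emph{staircase} for $\sigma$ consists of reals $u_1,\dots,u_N$ and points $\rho^0=(1,\dots,1),\rho^1,\dots,\rho^N$ of $[0,1]^m$, where $\rho^t$ is obtained from $\rho^{t-1}$ by weakly decreasing coordinate $j_t$. Define
\begin{equation}\label{width}
\lambda(\sigma)=\inf_{\text{staircases}}\ \max\Big\{W(0,\rho^N),\ \max_tW(u_t,\rho^{t-1}),\ \max_tW(u_t,\rho^t)\Big\}.
\end{equation}
We call the maximum the \emph{width} of the staircase, and the $2N+1$ arguments of $W$ its \emph{corners}. In the method below, the decrements of $u$ and $\rho_j$ become averaging weights.

\begin{lemma}\label{mono}
Without increasing the width, one can arrange $1\ge u_1\ge\dots\ge u_N\ge0$.
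\end{lemma}
\begin{proof}
Let $\bar u(\rho)\in[0,1]$ minimize $W(\cdot,\rho)$. It equals 1 if some $\rho_j=1$, and otherwise it is the zero of $\sum_jL_j(u-\rho_j)/(1-\rho_j^2)$. For $u\le1$, the derivative of term $j$ in $\rho_j$ is $-L_j(1+\rho_j^2-2u\rho_j)/(1-\rho_j^2)^2\le0$. Hence $\bar u$ is nondecreasing in each coordinate. Project $u_t$ onto $[\bar u(\rho^t),\bar u(\rho^{t-1})]$. This moves $u_t$ toward the minimizers of both convex functions in which it occurs.
\end{proof}

Fix such a staircase, of width at most $\lambda\in(0,\infty)$, and follow the path
\[
(1,\rho^0)\to(u_1,\rho^0)\to(u_1,\rho^1)\to(u_2,\rho^1)\to\dots\to(u_N,\rho^N)\to(0,\rho^N).
\]
Then lower the coordinates of $\rho$ to zero one at a time; we call these last moves \emph{virtual}. All states satisfy $W\le\lambda$. Delete the moves of length zero and number the others $i=1,\dots,n$. Move $i$ has length $w_i>0$. Its label is $J_i=0$ if it lowers $u$, and $J_i=j$ if it lowers $\rho_j$. The lengths with any given label sum to 1. Define $c_i\in\mathbb R^m$ and $\nu_i\in\mathbb R^{m+1}$ by
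\[
\begin{array}{lll}
c_i=-w_i(\sqrt{L_1},\dots,\sqrt{L_m}),&\nu_i=(0,\lambda^{-1/2})&\text{if }J_i=0,\\[1mm]
c_i=w_i\sqrt{L_j}\,e_j,&\nu_i=(L_j^{-1/2}e_j,\lambda^{-1/2})&\text{if }J_i=j.
\end{array}
\]

\begin{lemma}\label{frame}
There are vectors $a_i=(d_i,\nu_i)$, $d_i\in\mathbb R^m$, such that for every $l$
\begin{equation}\label{key}
\tfrac12\|a_l\|^2c_l+\sum_{i>l}\ip{a_i}{a_l}c_i=-d_l.
\end{equation}
\end{lemma}
\begin{proof}
For the state $(u,\rho)$ after move $i$, let $M_i$ be the $(m+1)\times m$ matrix with columns $(\rho_je_j,\sqrt{L_j/\lambda}\,(\rho_j-u))$. Then $M_{i-1}=M_i+\nu_ic_i^T$. By the Cauchy--Schwarz inequality and its equality case,
\begin{equation}\label{lmi}
M_i^TM_i\preceq I\iff W(u,\rho)\le\lambda .
\end{equation}
Working backward from $T_n=I$ and $M_n=0$, we construct $m\times m$ matrices $T_i$ such that $\Phi_i=\binom{T_i}{M_i}$ has orthonormal columns. Given $T_i$, let $T=(I-M_{i-1}^TM_{i-1})^{1/2}$. For $v\perp c_i$ we have $\|Tv\|=\|T_iv\|$, so $OT=T_i$ on $c_i^\perp$ for some orthogonal $O$. Put $T_{i-1}=OT$. Then $T_{i-1}=T_i+d_ic_i^T$ for some $d_i$, and $\Phi_{i-1}=\Phi_i+a_ic_i^T$.

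With $v=(\Phi_{i-1}+\Phi_i)^Ta_i$, the equality $\Phi_{i-1}^T\Phi_{i-1}=\Phi_i^T\Phi_i$ reads $vc_i^T+c_iv^T=0$. Since $c_i\ne0$, this gives $v=0$. The left side of (\ref{key}) telescopes to
\[
\big(\tfrac12(\Phi_{l-1}+\Phi_l)-\Phi_n\big)^Ta_l=-\Phi_n^Ta_l=-d_l.\qedhere
\]
\end{proof}

\subsection{Iteration of SPD}
Extend the primal variable to $(x,v_1,\dots,v_m)$, with $v_j$ in the space of $y_j$, and identify $x$ with $(x,0)$. Set $f(x,v)=+\infty$ for $v\ne0$. Let $C_j=(I-A_jA_j^T)^{1/2}$ and $B_j(x,v)=A_jx+C_jv_j$, so that $B_jB_j^T=I$.

\noindent\rule{\textwidth}{0.05em}\\
\textbf{For} $i=1,\dots,n$, with $\eta_i=w_i\|a_i\|^2/2$ and $\hat z_i=-\sum_{l<i}\ip{a_i}{a_l}\xi_l$,
\begin{align}
J_i=0:&\quad z_i=\prox_{\eta_if}(\hat z_i),\qquad \xi_i=w_i(\hat z_i-z_i)/\eta_i,\label{it1}\\
J_i=j:&\quad y^i=\prox_{h_j/\eta_i}(B_j\hat z_i/\eta_i),\qquad \xi_i=w_iB_j^Ty^i,\qquad z_i=\hat z_i-\eta_iB_j^Ty^i.\label{it2}
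\end{align}
\textbf{End For.} Output $\bar x=\sum_{J_i=0}w_iz_i$.\\
\rule{\textwidth}{0.05em}

The operators $C_j$ are never formed. By induction, the $v_j$ component of $\hat z_i$ is $C_j\tilde y$, where $\tilde y$ is a known linear combination of earlier $y^l$ of block $j$. Thus $A_j^T\tilde y$ is known as well. If $x$ is the first component of $\hat z_i$, then $B_j\hat z_i=A_j(x-A_j^T\tilde y)+\tilde y$. So (\ref{it2}) costs one call. The virtual moves do not affect $\bar x$ and need not be executed. Hence SPD respects the order $\sigma$.

\subsection{Primal Dual Gap}
\begin{prop}\label{gap}
Let $\bar y_j=\sum_{J_i=j}w_iy^i$, virtual moves included. For every $x$,
\begin{equation}
P(\bar x)-L(x,\bar y)\le\lambda\|x\|^2/2.
\end{equation}
In particular $E(\sigma)\le\lambda(\sigma)R^2/2$.
\end{prop}
\begin{proof}
Let $\bar z_j=\sum_{J_i=j}w_iz_i$ and $\xi=\sum_i\xi_i$. Both updates give $z_i=\hat z_i-\frac12\|a_i\|^2\xi_i$. By (\ref{key}),
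\[
\sqrt{L_j}(\bar z_j-\bar x)=\sum_ic_{ij}z_i=\sum_ld_{lj}\xi_l.
\]
Expanding $\ip{a_i}{a_l}$ in its $2m+1$ coordinates, we therefore have
\begin{equation}\label{energy}
-2\sum_i\ip{\xi_i}{z_i}=\sum_{i,l}\ip{a_i}{a_l}\ip{\xi_i}{\xi_l}
=\sum_j\Big(L_j\|\bar z_j-\bar x\|^2+\frac{\|\bar y_j\|^2}{L_j}\Big)+\frac{\|\xi\|^2}{\lambda}.
\end{equation}
In (\ref{it1}) we have $\xi_i/w_i\in\partial f(z_i)$, so Jensen's inequality gives
\begin{equation}\label{fpart}
f(\bar x)-f(x)\le\sum_{J_i=0}\ip{\xi_i}{z_i-x}.
\end{equation}
In (\ref{it2}) we have $B_jz_i\in\partial h_j(y^i)$. The Fenchel equality and Jensen's inequality give $h_j^*(B_j\bar z_j)+h_j(\bar y_j)\le\sum_{J_i=j}\ip{\xi_i}{z_i}$. Also $g_j^*(A_j\bar x)\le h_j^*(B_j\bar z_j)+\frac{L_j}2\|B_j(\bar x-\bar z_j)\|^2$. Hence
\begin{equation}\label{gpart}
g_j^*(A_j\bar x)-\ip{A_jx}{\bar y_j}+g_j(\bar y_j)\le\sum_{J_i=j}\ip{\xi_i}{z_i-x}+\frac{L_j}2\|\bar x-\bar z_j\|^2+\frac{\|\bar y_j\|^2}{2L_j}.
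\end{equation}
Adding (\ref{fpart}) and all (\ref{gpart}), and using (\ref{energy}), yields
\[
P(\bar x)-L(x,\bar y)\le-\ip{\xi}{x}-\frac{\|\xi\|^2}{2\lambda}\le\frac\lambda2\|x\|^2.
\]
For the last claim take $x=x^*$ and let $\lambda\downarrow\lambda(\sigma)$.
\end{proof}

\section{Lower Bound for a Prescribed Order}

\subsection{Preliminary Results}
Fix $0<\lambda<\lambda(\sigma)$, and write the corners of a staircase as $(u^\alpha,\rho^\alpha)$, indexed by $\alpha$.

\begin{lemma}\label{sep}
There are vectors $z_j^\alpha\in\mathbb R^m$ such that every staircase satisfies
\begin{equation}\label{sepi}
\sum_\alpha\Big[\frac1\lambda\Big\|\sum_j(\rho_j^\alpha-u^\alpha)z_j^\alpha\Big\|^2-\sum_j\frac{1-(\rho_j^\alpha)^2}{L_j}\|z_j^\alpha\|^2\Big]>0.
\end{equation}
\end{lemma}
\begin{proof}
Let $M_\alpha$ be the matrix from the proof of Lemma~\ref{frame} at corner $\alpha$. Consider $\sum_\alpha\operatorname{tr}\big(\Lambda_\alpha(M_\alpha^TM_\alpha-I)\big)$, where $\Lambda_\alpha\succeq0$ and $\sum_\alpha\operatorname{tr}\Lambda_\alpha=1$. It is continuous, convex in the staircase, and linear in $\Lambda$. Its maximum over $\Lambda$ is the largest eigenvalue of the matrices $M_\alpha^TM_\alpha-I$. By (\ref{lmi}) this is positive for each staircase. It tends to infinity with $\max_t|u_t|$, so its infimum is positive.

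Both domains are convex and the domain of $\Lambda$ is compact. By the minimax theorem, one choice of $\Lambda$ makes the sum positive for all staircases. Write $\Lambda_\alpha$ as the Gram matrix of vectors $z_j^\alpha/\sqrt{L_j}$.
\end{proof}

We turn these vectors into an instance. Let $Z$ be the direct sum of one copy of $\mathbb R^m$ for each corner. Write $Z=Z_1\oplus\dots\oplus Z_{N+1}$, where $Z_t$ collects the two corners containing $u_t$, and $Z_{N+1}$ belongs to $(0,\rho^N)$. Put $z_j=(z_j^\alpha)_\alpha$ and $z=\sum_jz_j$. The primal space is $X=X_1\oplus\dots\oplus X_{N+1}$, where
\[
X_t=Z_t\cap z^\perp\quad(t\le N),\qquad X_{N+1}=Z_{N+1}.
\]
Write $X_{\le t}=X_1\oplus\dots\oplus X_t$.

Suppose block $j$ is called $N_j$ times. For $0\le k\le N_j$, let $z_{jk}$ be the restriction of $z_j$ to the corners whose point $\rho^t$ comes after exactly $k$ calls to block $j$. These vectors are mutually orthogonal. Define
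\[
Y_{jk}=\operatorname{span}\{z_{j0},\dots,z_{jk}\},\qquad
Q_j=\Big\{\sum_k\rho_{jk}z_{jk}:\ 1=\rho_{j0}\ge\rho_{j1}\ge\dots\ge\rho_{jN_j}\ge0\Big\}.
\]
Let $A_j:X\to Y_{jN_j}$ be the orthogonal projection, let $h_j$ be the indicator of $Q_j$, and let $F(x)=\sum_jg_j^*(A_jx)$.

\begin{lemma}\label{hard}
There is a nonzero $x^\circ\in X$ with $F(x)-F(x^\circ)>\lambda\|x^\circ\|^2/2$ for all $x\in X_{\le N}$. The projection onto $Q_j$ maps every $Y_{jk}$ into itself. If call $t$ is the $(k+1)$st call to block $j$, then
\begin{equation}\label{chain}
A_jX_{\le t-1}\subset Y_{jk},\qquad A_j^TY_{jk}\subset X_{\le t}.
\end{equation}
\end{lemma}
\begin{proof}
Let $F_0=-\sum_j\|z_j\|^2/(2L_j)$. Since $z_j\in Q_j$, we have $F(x)\ge\ip xz+F_0=F_0$ on $X_{\le N}$. Let $x^\circ$ minimize $F+\frac\lambda2\|\cdot\|^2$, and let $\Pi$ be the projection onto $X$. Exchanging minimum and maximum gives
\[
F(x^\circ)+\frac\lambda2\|x^\circ\|^2=-\min_{y_j\in Q_j}\Big[\frac1{2\lambda}\Big\|\Pi\sum_jy_j\Big\|^2+\sum_j\frac{\|y_j\|^2}{2L_j}\Big].
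\]
The coefficients of points $y_j\in Q_j$ define the points $\rho^t$ of a staircase, and
\[
\Big\|\Pi\sum_jy_j\Big\|^2=\min_{u_1,\dots,u_N}\sum_\alpha\Big\|\sum_j(\rho_j^\alpha-u^\alpha)z_j^\alpha\Big\|^2.
\]
So (\ref{sepi}) gives $F(x^\circ)+\frac\lambda2\|x^\circ\|^2<F_0$. This proves the first claim, and $x^\circ\neq0$ because $F(0)\ge F_0$.

Projecting a point of $Q_j$ orthogonally onto $Y_{jk}$ keeps it in $Q_j$ and does not increase its distance to any point of $Y_{jk}$. The second claim follows because the nearest point in $Q_j$ is unique. Finally, $z_{j0},\dots,z_{jk}$ are supported in $Z_1\oplus\dots\oplus Z_t$, and the remaining $z_{jl}$ in $Z_t\oplus\dots\oplus Z_{N+1}$. Since $A_j^T$ is the restriction of $\Pi$, this gives (\ref{chain}).
\end{proof}

\subsection{Exact Minimax Error}
\begin{theorem}\label{exact}
For every $m\ge1$ and every prescribed order $\sigma$ containing all blocks,
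\[
E(\sigma)=\lambda(\sigma)R^2/2.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{gap}, only the lower bound is needed. Scale all $z_j$ by a common factor so that $\|x^\circ\|=R$, and let $f$ be the indicator of the ball of radius $R$. Given a method, we use the operators $U_jA_jU^T$ and the sets $U_jQ_j$. Here $U$ and $U_j$ are isometric embeddings of $X$ and $Y_{jN_j}$ into $\ell^2$, defined while the method runs.

Define $U_j$ on $Y_{j0}$ at the start. Suppose call $t$ is the $(k+1)$st call to block $j$. Extend $U_j$ to $Y_{jk}$ just before answering its first product, and extend $U$ to $X_t$ just before answering its second. Complete all embeddings after the output $\hat x$ is announced. In each extension, choose the new directions orthogonal to all vectors queried or output so far in that space.

Every query then pulls back, under the completed $U^T$ or $U_j^T$, to the subspace on which the embedding was already defined. By Lemma~\ref{hard}, each answer depends only on choices already made. The proximal mapping of $f$ depends on none of them. Thus the run is a run on the completed instance. Since $U^T\hat x\in X_{\le N}$,
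\[
P(\hat x)-P(x^*)\ge F(U^T\hat x)-F(x^\circ)>\lambda R^2/2.
\]
Let $\lambda\uparrow\lambda(\sigma)$.
\end{proof}

\section{Trade-off between Two Blocks}
In this section $m=2$, the constants $L_1\ge L_2$ are fixed, and $\min\{N_1,N_2\}\to\infty$. Implied constants may depend on $L_1,L_2$. Put
\[
S=\sqrt{1/L_1+1/L_2},\qquad \beta=\arctan\sqrt{L_2/L_1},\qquad r_*=\frac{\pi}{2\beta}-1\ge1.
\]
Then $S\sin\beta=L_1^{-1/2}$ and $S\cos\beta=L_2^{-1/2}$.

\subsection{Reduction to a Walk}
A \emph{walk} is a finite sequence of angles $\omega\in[-\pi/2,\pi/2]$ whose upward steps have length at most $2\beta$ and whose downward steps have length at most $\pi-2\beta$. Its \emph{gain} is the total increase of $\sin\omega$ over its upward steps. Let $V=V(N_1,N_2)$ be the largest gain with at most $N_1$ upward and $N_2$ downward steps.

The next lemma connects walks with staircases. Call a move between two pairs $(p_1,p_2)$ \emph{$h$-admissible} if one number $p_0$ satisfies $\sum_jL_j(p_0-p_j)^2\le h^2$ at both ends.

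\begin{lemma}\label{rot}
A move raising only $p_1$ is $h$-admissible if and only if $p_1-p_2=hS\sin\omega$ at its two ends for angles $\omega$ that form an upward step of a walk. The same holds for moves raising only $p_2$ and downward steps.
\end{lemma}
\begin{proof}
Let $p_2$ be fixed. Any feasible $p_0$ has the form $p_2+hS\cos\beta\sin\phi$ with $|\phi|\le\pi/2$. The constraint then reads $|p_1-p_0|\le hS\sin\beta\cos\phi$, that is,
\[
\sin(\phi-\beta)\le(p_1-p_2)/(hS)\le\sin(\phi+\beta).
\]
Since $\arcsin\circ\sin$ is 1-Lipschitz, the two angles differ by at most $2\beta$. Conversely, two such angles lie in some interval $[\phi-\beta,\phi+\beta]\subset[-\pi/2,\pi/2]$, and this $\phi$ works. Exchanging the blocks replaces $\beta$ by $\pi/2-\beta$ and $\omega$ by $-\omega$.
\end{proof}

\begin{prop}\label{walk}
Let $r=N_1/N_2$, and let $\psi$ interpolate linearly the values $\psi(\ell)=\sin\min\{\ell\beta,\pi/2\}$, $\ell=0,1,\dots$. Then
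\begin{equation}\label{vup}
V\le2N_2\min\{\psi(r),\cos\beta\}+2.
\end{equation}
Moreover, $V\ge2N_2\psi(r)$ if $r\le\lfloor r_*\rfloor$, and $V\ge2N_2\cos\beta$ if $r\ge\lceil r_*\rceil$.
\end{prop}
\begin{proof}
A run of $\ell$ upward steps gains at most $2\psi(\ell)$, and there are at most $N_2+1$ runs. Bound one run by 2 and apply the concavity of $\psi$ to the others. Also, a downward step lowers $\sin\omega$ by at most $2\cos\beta$, and the gain exceeds the total descent by at most 2. This proves (\ref{vup}).

If $r\le\lfloor r_*\rfloor$, split $N_1$ into $N_2$ lengths $\ell\in\{\lfloor r\rfloor,\lceil r\rceil\}$ and let each run go from $-\ell\beta$ to $\ell\beta$. The descents have length at most $2r_*\beta=\pi-2\beta$. If $r\ge\lceil r_*\rceil$, use $N_2$ runs from $\beta-\pi/2$ to $\pi/2-\beta$.
\end{proof}

\subsection{Optimal Rate with a Prescribed Order}
\begin{theorem}\label{two}
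For fixed $L_1\ge L_2$ and $\min\{N_1,N_2\}\to\infty$,
\begin{equation}\label{rate}
E(N_1,N_2)=(1+o(1))\,\frac{\pi^2R^2}{8S^2V(N_1,N_2)^2}.
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{exact}, we must show that the least width is asymptotic to $(\pi/(2SV))^2$. A walk with at most $k$ steps of one of the two kinds gains at most $2k+2$, and the alternating walk gains $2\sin\beta$ per upward step. So $V$ has the order of $\min\{N_1,N_2\}$.

Write $\rho_j=\cos p_j$ with $p_j\in[0,\pi/2]$. Suppose $h\to0$, both $p_j$ are at least a constant times $\sqrt h$, and $p_0-p_j=O(h)$. The mean value theorem gives
\begin{equation}\label{flat}
W(\cos p_0,\rho)=\big(1+O(\sqrt h)\big)\sum_jL_j(p_0-p_j)^2.
\end{equation}

\emph{Upper bound.} Fix $\gamma>0$. Let $h=(1+\gamma)\pi/(2SV)$, $\tau=h/\sqrt{L_1+L_2}$ and $k=\lceil\sqrt V\rceil$. Begin with $k$ rounds in which $p_1$ and then $p_2$ move from their common value $p$ to $p+\tau$, with $u=\cos p$. Since $\cos p-\cos(p+\tau)\le\tau\sin(p+\tau)$, these corners have $W\le h^2$. Now $p_1=p_2=k\tau$ has order $\sqrt h$.

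A walk can reach any angle from 0 in $k_0=\lceil\pi/(4\beta)\rceil$ steps. From an optimal walk delete the shortest initial part containing $k+k_0$ steps of each kind. This loses $O(\sqrt V)$ of the gain. Move from 0 to the start of the remaining walk and follow it, using Lemma~\ref{rot}. The budgets are respected, and $p_1$ rises by at least $hS(V-O(\sqrt V))$. For large $V$, both $p_j$ therefore pass $\pi/2$.

Replace $p_0,p_1,p_2$ by their minima with $\pi/2$, which preserves admissibility. The resulting staircase ends at $\rho=0$, and by (\ref{flat}) its width is at most $(1+o(1))h^2$. Let $\gamma\to0$.

\emph{Lower bound.} Take a staircase of width $h^2$. By the upper bound we may assume $h\to0$. Every corner satisfies $|u-\cos p_j|\le hL_2^{-1/2}\sin p_j$. If $p,p'$ are any two of the angles at the two corners containing $u_t$, it follows that
\[
\tan\frac{|p-p'|}2=\frac{|\cos p-\cos p'|}{\sin p+\sin p'}=O(h).
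\]
Hence, when both $p_j$ are first at least $\sqrt h$, both are $O(\sqrt h)$. In every later move, $u_t=\cos p_0$ for some $p_0=p_j+O(h)$. By (\ref{flat}), these moves are $h'$-admissible with $h'=(1+O(\sqrt h))h$. The last corner gives $\cot p_1=O(h)$, so they raise $p_1$ by $\pi/2-O(\sqrt h)$. Lemma~\ref{rot} yields $h'SV\ge\pi/2-O(\sqrt h)$.
\end{proof}

\begin{coro}\label{thr}
Let $N_1/N_2\to r\in(0,\infty)$. Then $E\sim\varepsilon_1$ if $r\le1$, and $E\sim\varepsilon_2$ if $r\ge\lceil r_*\rceil$. If $1<r<\lceil r_*\rceil$, then $\liminf E/\max\{\varepsilon_1,\varepsilon_2\}>1$.
\end{coro}
\begin{proof}
By (\ref{rate}),
\begin{equation}\label{ratios}
E/\varepsilon_1\sim(2N_1\sin\beta/V)^2,\qquad E/\varepsilon_2\sim(2N_2\cos\beta/V)^2.
\end{equation}
The first two claims follow from Proposition~\ref{walk}, after discarding $o(N_2)$ calls if necessary. For $r>1$ we have $\psi(r)<r\sin\beta$, so $\liminf E/\varepsilon_1>1$.

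Suppose $V\sim2N_2\cos\beta$ along a subsequence. The only downward step that lowers $\sin\omega$ by $2\cos\beta$ goes from $\pi/2-\beta$ to $\beta-\pi/2$. So $N_2-o(N_2)$ downward steps are within $o(1)$ of it. Between two of them the walk needs at least $\lceil r_*-o(1)\rceil=\lceil r_*\rceil$ upward steps. Hence $r\ge\lceil r_*\rceil$.
\end{proof}

\begin{remark}
After the limit in $N_1,N_2$, let $\beta\to0$ with $\varepsilon_2/\varepsilon_1=r^2\tan^2\beta$ fixed. Since $V$ is monotone in $N_1$ and $\lfloor r_*\rfloor\beta\to\pi/2$, Proposition~\ref{walk} and (\ref{ratios}) give (\ref{limit}). For $\varepsilon_1=\varepsilon_2$ the loss factor tends to $1/\sin^21\approx1.41$. Block 1 alone would reach the error $\varepsilon_2$ with $N_2\cot\beta$ calls. In the presence of block 2 it needs $N_2\lceil r_*\rceil$ calls, and $\lceil r_*\rceil/\cot\beta\to\pi/2$.
\end{remark}

\subsection{Lower Bound with an Adaptive Order}
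The instance of Section 3 depends on the whole order. Against an adaptive order we fix block 1 in advance and build block 2 during the run.

\begin{lemma}\label{cheb}
Let $\theta=\pi/(4n+2)$, $\lambda=L_1\tan^2\theta$, $s_t=\sin((2t-1)\theta)$ and $b_t=4\cos^2\theta/(L_1s_ts_{t+1})$. For $x\in\mathbb R^{n+1}$ put $\zeta_t=x_t/s_t$ for $t\le n$, put $\zeta_{n+1}=\sqrt2x_{n+1}$, and let
\[
F_1(x)=-\zeta_1+\sum_{t=1}^n\frac{(\zeta_t-\zeta_{t+1})^2}{2b_t}.
\]
Then $\nabla^2F_1\preceq L_1I$ and $\sum_{t=1}^nb_t=2/\lambda$. The point $x^\circ$ with $\zeta_t=2\sin\theta/(\lambda s_t)$ for all $t\le n+1$ satisfies $\zeta_t-\zeta_{t+1}=b_t\cos2t\theta$ and
\[
F_1(x^\circ)=-1/\lambda-\Delta,\qquad\Delta:=\lambda\|x^\circ\|^2/2=(2n+1)\cos^2\theta/L_1.
\]
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality and $s_t+s_{t+1}=2\sin2t\theta\cos\theta$,
\[
\frac{(\zeta_t-\zeta_{t+1})^2}{b_t}\le\frac{L_1\sin2t\theta}{2\cos\theta}\big(s_t\zeta_t^2+s_{t+1}\zeta_{t+1}^2\big).
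\]
The right sides sum to $L_1\big(\sum_{t\le n}s_t^2\zeta_t^2+\zeta_{n+1}^2/2\big)=L_1\|x\|^2$. The sum of the $b_t$ telescopes, because $\sin2\theta/(s_ts_{t+1})=\cot((2t-1)\theta)-\cot((2t+1)\theta)$. The formulas for $\zeta_t-\zeta_{t+1}$ and $\|x^\circ\|$ follow by substitution. Finally, $\sin^22t\theta=s_ts_{t+1}+\sin^2\theta$ gives $\sum b_t\sin^22t\theta=2\Delta$. Thus $F_1(x^\circ)=-2/\lambda+\frac12\sum b_t\cos^22t\theta=-1/\lambda-\Delta$.
\end{proof}

\begin{theorem}\label{adapt}
Let $N_1/N_2\to r\in(1,\infty)$. For every $q$ with $0<q\le r^2L_2/L_1$,
\begin{equation}\label{adb}
\liminf\frac{E^{\rm ad}(N_1,N_2)}{\varepsilon_1}\ge1+\frac q3\Big(1-\frac1{r^2}-9q^{1/3}\Big).
\end{equation}
In particular the limit inferior exceeds 1. The instances are convex quadratics on a ball.
\end{theorem}
\begin{proof}
Put $\kappa=q/r^2$ and $\delta=2q^{1/3}$. By continuity we may assume $\kappa<L_2/L_1$. We may also assume that the bracket in (\ref{adb}) is positive, since otherwise a smaller $q$ gives a stronger bound. Use Lemma~\ref{cheb} with $n=N_1+1$, and by scaling let $R=\|x^\circ\|$. Then $\Delta\sim\varepsilon_1$ and $\Delta\sim2n/L_1$. Let $f$ be $-\zeta_1$ plus the indicator of the ball of radius $R$, and let $h_1=h_2=0$. The squares in $F_1$ define the rows of $A_1$.

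\emph{Construction of block 2.} After $k$ calls to block 1, regard $x_1,\dots,x_{k+1}$ as revealed. At each call to block 2, the revealed indices not yet assigned form a new \emph{cell}. At the end, the remaining indices up to $n$ form a last cell. Remove from each cell the indices below $\delta n$. Let $p=\lceil\sqrt3r\rceil$. A cell of length below $p$ is one \emph{piece}; split any other cell into consecutive pieces with lengths in $[p,2p-1]$.

For a piece $I=\{t_0+1,\dots,t_0+\ell\}$, set $v_{t_0+i}=2\kappa i(\ell-i)$ for $0\le i\le\ell$. Set $v_t=0$ outside the pieces. Since $\ell<(2\sqrt3+1)r$, we have $0\le v_t\le10q$. For pieces with $\ell\ge2$ define
\[
G_I(x)=\sum_{t\in I}v_t(\zeta_t-\zeta_{t+1})=\sum_{t\in I}\frac{v_t-v_{t-1}}{s_t}x_t,\qquad
\Gamma_I=\sum_{t\in I}b_tv_t,\qquad F_2=\sum_I\frac{G_I^2}{2\Gamma_I}.
\]
Pieces have bounded length and lie above $\delta n$. So, uniformly on each piece, $s_t=(1+o(1))s_I$ for a number $s_I\ge\delta-o(1)$. We have $\sum_Iv_t=\kappa(\ell^3-\ell)/3$ and $\sum_I(v_t-v_{t-1})^2=4\kappa\sum_Iv_t$. Hence
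\begin{equation}\label{Gam}
\Gamma_I=(1+o(1))\frac{4\kappa(\ell^3-\ell)}{3L_1s_I^2},\qquad \frac{\|\nabla G_I\|^2}{\Gamma_I}=(1+o(1))\kappa L_1.
\end{equation}
The forms $G_I$ have disjoint supports, so $\nabla^2F_2\preceq L_2I$ for large $n$. The squares in $F_2$ define the rows of $A_2$.

A call to block 1 at a vector supported on revealed coordinates reveals at most one more coordinate. A call to block 2 meets only rows of cells already formed, and these involve only revealed coordinates. We can therefore choose embeddings as in Theorem~\ref{exact}. The direction of $x_1$ is fixed at the start, and each other coordinate or row receives its direction when it is first needed, orthogonally to all queries so far. The output pulls back to a point with $x_{n+1}=0$.

\emph{Estimate of the error.} Use
\[
\frac{(\zeta_t-\zeta_{t+1})^2}{2b_t}\ge(1-v_t)(\zeta_t-\zeta_{t+1})-\frac{b_t(1-v_t)^2}2,\qquad
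\frac{G_I^2}{2\Gamma_I}\ge G_I-\frac{\Gamma_I}2.
\]
When $x_{n+1}=0$ the linear terms cancel against $-\zeta_1$, and
\[
F_1(x)+F_2(x)\ge-\frac1\lambda+\frac12\sum_I\Gamma_I(1-10q).
\]
Since $G_I(x^\circ)=\sum_{t\in I}b_tv_t\cos2t\theta$, we also have
\[
F_1(x^\circ)+F_2(x^\circ)\le-\frac1\lambda-\Delta+\frac12\sum_I\Gamma_I(1-s_I^2+o(1)).
\]
By (\ref{Gam}), the error is at least
\begin{equation}\label{err}
\Delta+\frac{2\kappa}{3L_1}\Big(1-\frac{10q}{\delta^2}-o(1)\Big)\sum_I(|I|^3-|I|).
\end{equation}
For all $\ell\ge0$ we have $\ell^3-\ell\ge(3r^2-1)\ell-2r^3$, and for $\ell\ge p$ this holds without the term $-2r^3$. That term is thus needed at most once per cell, and there are at most $N_2+1$ cells. Hence
\[
\sum_I(|I|^3-|I|)\ge(3r^2-1)(1-\delta)n-2r^3(N_2+1)\ge(r^2-1-3r^2\delta-o(1))n.
\]
Dividing (\ref{err}) by $\Delta$ gives at least $1+\frac q3(1-r^{-2}-3\delta-10q/\delta^2)-o(1)$. Since $3\delta+10q/\delta^2\le9q^{1/3}$, we obtain (\ref{adb}).
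\end{proof}

\begin{remark}\label{one}
With $F_2=0$, this proof gives the lower bound $(1-o(1))\varepsilon_1$ for one block. Conversely, let $\theta=\pi/(4N_1+2)$. The staircase $\rho^t=\cos2t\theta$, $u_t=\cos((2t-1)\theta)/\cos\theta$ has width $L_1\tan^2\theta$. This justifies the benchmarks $\varepsilon_j$.
\end{remark}

\begin{coro}\label{nofree}
Let the budgets satisfy $\varepsilon_1\sim\varepsilon_2$. Then $E^{\rm ad}\sim\varepsilon_1$ if and only if $L_1=L_2$.
\end{coro}
\begin{proof}
Here $r=\sqrt{L_1/L_2}$. For $r>1$ use Theorem~\ref{adapt}. For $r=1$ use Corollary~\ref{thr} and Remark~\ref{one}.
\end{proof}

\begin{remark}
The first-order term in (\ref{adb}) is sharp for each integer $r\ge2$. As $\kappa=L_2/L_1\to0$, the choice $q=r^2\kappa$ gives the lower bound $1+(r^2-1)\kappa/3-O(\kappa^{4/3})$. By (\ref{ratios}), a prescribed order attains $(r\sin\beta/\sin r\beta)^2=1+(r^2-1)\kappa/3+O(\kappa^2)$.
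\end{remark}

\section{Applications on Image Deblurring}
This section compares guarantees and reports no experiments. The lower bounds concern the class (\ref{spp}), not the particular operators $K$ and $D$.

\subsection{Gaussian Noise}
The model in \cite[Section 5.1]{XS} is
\[
\min_x\ \frac\mu2\|Kx-b\|^2+\max_{y\in Y}\Big\{\ip{Dx}y-\frac{\mu_g}2\|y\|^2\Big\},
\]
where $Y$ is a product of discs. Dualizing the data term gives (\ref{spp}) with $f=0$, $h_1=\ip b\cdot$ and $h_2$ the indicator of $Y$. The parameters used there are $\mu=3000$ and $\mu_g=0.01$. With $\|K\|\le1$ and $\|D\|^2\le8$, they give $L_1=3000$, $L_2=800$ and $r_*\approx2.30$.

Suppose $D$ is called $k$ times. LDPD also calls $K$ exactly $k$ times, and the primal term of its bound \cite[Theorem 3.2]{XS} is asymptotic to $8400R^2/k^2$. Theorem~\ref{two} gives the following optimal constants for prescribed orders.
\begin{center}
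\begin{tabular}{l|ccc}
calls to $K$&$k$&$2k$&$3k$ or more\\\hline
$\lim k^2E/R^2$&$\pi^2L_1/32\approx925$&$\pi^2(L_1+L_2)/128\approx293$&$\pi^2L_2/32\approx247$
\end{tabular}
\end{center}

\subsection{Salt-Pepper Noise}
In \cite[Section 5.2]{XS}, the operators $D$ and $\alpha K$ are stacked into one operator $A$. Suppose a fixed term $\mu_g\|y\|^2/2$ is imposed on both dual blocks. The bound for EDPD \cite[Theorem 4.2]{XS} then has the primal constant $2.5\|A\|^2/\mu_g$. With the same numbers of calls, SPD has the asymptotic constant $\frac{\pi^2}{32}\max\{\|D\|^2,\alpha^2\|K\|^2\}/\mu_g$, which is smaller by a factor of more than 8.

\section{Discussions}
For a prescribed order, one convex program gives both an optimal method and a worst instance. For two unequal blocks, the counts that gradient sliding attains up to constants cannot both be attained with their sharp constants, even adaptively.

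Three questions remain. We do not have the exact leading constant for adaptive orders when $1<r<\lceil r_*\rceil$. For $\lfloor r_*\rfloor<r<\lceil r_*\rceil$, Theorem~\ref{two} holds but we give no closed form for $V$. Randomized methods are not covered by the lower bounds.

\end{document}
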